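# A Short Proof of the Universal Representation Property of Spiking Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spiking neural networks (SNNs) turn streams of spikes into streams of spikes. Hundrieser, Tuchel, Kong and Schmidt-Hieber showed that feedforward SNNs exactly represent the causal spike train functions that have finite memory and depend only on the order of the spikes. We give a short, self-contained proof of both their single-input and their multiple-input theorem. The key observation is that three neurons reveal, at every input spike, the parity of a spike count since its last reset. Such parities encode the current time and the recent input, and a classical table look-up turns this code into the output. The argument also yields smaller networks: the number of neurons grows only with the square root of the sparsity of the function.

## 1. Introduction

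Neuromorphic hardware keeps information in the units that process it. In a spiking neural network, the storage medium is the membrane potential, which retains a decaying trace of earlier spikes. It is natural to ask which computations this kind of memory supports, and how many neurons they need.

Hundrieser et al. (2025) answered this question for feedforward integrate-and-fire networks, viewed as maps between spike trains. Their main result, the universal representation property, has two parts. Their Theorem 3.3 treats finite and periodic functions of one spike train. Their Theorem 3.6 treats functions of several spike trains that remember the last $m$ spike times.

The main obstacle is that reading a neuron changes it. One learns whether a neuron is charged by exciting it, and a feedforward network has no loop through which to restore the charge. The original proof therefore uses a separate memory neuron for each pair of a writing time and a reading time. It assembles these neurons with a tree-shaped clock, logical gates, a first-spike detector and a rounding module. In this work, we show that a stored bit can be made visible at all times at constant cost, after which these modules are no longer needed.

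### 1.1. Contributions: Encoding by Running Parities

- **One Memory Mechanism:** A neuron that counts the spikes of a signal modulo two discloses its count only when the signal spikes. At all other times, the count is the difference between the number of steps and the number of gaps in the signal, and both of these are disclosed (Lemma 4.2). This *running parity* supplies the clock, the memory and the detection of the initial phase.

- **No Decoding:** We never delay a spike or move it to a prescribed position. It suffices that the parities determine the desired output, because one look-up table then produces it (Lemma 4.1). The same table serves both theorems.

- **Smaller Networks:** Both theorems follow at full strength, with depth $O(1+\log m)$ and the sizes below. Here $d$ is the number of inputs, $m$ the memory length and $r$ the sparsity.

| | Neurons | Non-zero weights |
|---|---|---|
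| Single input, Hundrieser et al. | $O(\sqrt m)$ | $O(\sqrt m+r)$ |
| Single input, Theorem 3.3 below | $O(\log^2 m+\sqrt r)$ | $O(\log^2 m+r)$ |
| Multiple inputs, Hundrieser et al. | $O(dm^2+r)$ | $O(dm^2r)$ |
| Multiple inputs, Theorem 3.5 below | $O(dm+\sqrt{mr})$ | $O(mr+dm\sqrt{mr})$ |

The complete argument consists of Section 5 and two brief appendices. It relies on no outside result.

### 1.2. Related work on Spiking and Threshold Networks

Much of the expressivity theory of SNNs encodes real numbers by single spike times, see Maass (1997) and Singh et al. (2023). Dold and Petersen (2026) compare single-spike and multi-spike neurons in terms of approximation. For exact representation of spike train functions in the present model, the only earlier proof known to us is that of Hundrieser et al. (2025).

We take the model and the function classes from that paper, along with several ideas. A neuron with weight one passes every second spike, iterating this gives a clock, and inhibition acts as a reset. The plan of following a memory by a Boolean function is also theirs, and their single-input proof already arranges the output pattern in a square array.

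Our look-up table is the *telescopic technique* for threshold circuits of Siu et al. (1991), applied to a sparse set; see also Beame et al. (1992). We claim no novelty for it. Related square-root bounds for memorization by threshold networks are due to Vershynin (2020) and Rajput et al. (2021).

Binary counters made of spiking neurons were built by Hitron and Parter (2019) and Lynch and Wang (2019). They use recurrent connections, which are unavailable here. Ripple counters and circular buffers are standard in digital design, and cascades of counting and resetting automata go back to Krohn and Rhodes (1965). Reading a bit from the phase of an oscillator relative to a reference, as Lemma 4.2 does, recalls the parametron (Goto, 1959). What we add is the feedforward read-out (4.1) and its use as the only memory of the network.

### 1.3. Notation

We write $\mathbb N=\{1,2,\dots\}$, $[n]=\{1,\dots,n\}$ and $a_+=\max(a,0)$, and $\mathbb 1(\cdot)$ for an indicator. The residue $t\bmod M$ lies in $\{0,\dots,M-1\}$. Logarithms have base two, and all constants in $O(\cdot)$ are absolute.

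## 2. Spiking Neural Networks (SNNs)

We recall the model of Hundrieser et al. (2025) and then single out the two kinds of neurons that we use.

### 2.1. Neuronal spiking model

A *spike train* is a subset of $(0,\infty)$ with finitely many points in each bounded interval. The set of spike trains is $\mathbb T$. Fix a memory coefficient $h\in[0,\infty]$. A neuron that receives trains $\mathcal J_1,\dots,\mathcal J_p$ with real weights $w_1,\dots,w_p$ has the potential given by $P(0)=0$ and

$$
P(\tau)=\Big(\mathbb 1\big(P(\tau^-)\le 1\big)\,P(\tau^-)\,e^{-(\tau-\tau^-)/h}+\sum_{j:\,\tau\in\mathcal J_j}w_j\Big)_+ ,\qquad \tau>0. \tag{2.1}
$$

Here $\tau^-$ is the largest element of $\{0\}\cup\mathcal J_1\cup\dots\cup\mathcal J_p$ strictly below $\tau$. The exponential is read as $0$ for $h=0$ and as $1$ for $h=\infty$. The neuron emits the train $\{\tau:P(\tau)>1\}$. In particular, it can fire only when it receives a spike.

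### 2.2. Feedforward SNNs

A network with architecture $(L,\mathbf p)$, where $\mathbf p=(p_0,\dots,p_L)$, has $p_0$ inputs followed by layers of $p_1,\dots,p_L$ neurons. Each neuron receives the trains of the preceding layer. The class $\mathrm{SNN}_h(L,\mathbf p,s)$ consists of the maps $\mathbb T^{p_0}\to\mathbb T^{p_L}$ computed by such networks with at most $s$ non-zero weights. The number of neurons is $\|\mathbf p\|_1$.

### 2.3. Gates and toggles

Fix inputs $\mathcal I_1,\dots,\mathcal I_d$ and let $\tau_1<\tau_2<\cdots$ be the finite or infinite list of points in their union. No neuron fires at any other time, so we work with the index $t$ of $\tau_t$, called a *step*.

A *signal* is a $\{0,1\}$-valued function of the step. The inputs are the signals $x_i(t)=\mathbb 1(\tau_t\in\mathcal I_i)$, and each neuron emits a signal in the same way. A neuron that receives signals $y_j$ with weights $w_j$ has the *drive* $\sum_j w_jy_j$.

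**Definition 2.1** (Running parity). For signals $x$ and $\rho$, set
$$
\mathrm{PAR}[x,\rho](t):=\Big(\sum_{t_0<t'\le t}x(t')\Big)\bmod 2,
$$
where $t_0$ is the last step $\le t$ with $\rho(t_0)=1$, or $t_0=0$ if there is none. We call $\rho$ the *reset*.

**Lemma 2.2** (Gates and toggles).

1. *Let $h\in[0,\infty]$ and let $u$ be integer-valued. A neuron with drive $2u$, called a gate, emits $\mathbb 1(u>0)$.*
2. *Let $h\in(0,\infty]$ and let $x,\rho$ be signals. A neuron with drive $x-2\rho$, called a toggle, emits $x\,(1-\rho)\,(1-\mathrm{PAR}[x,\rho])$.*

The proof is in Appendix A. In words, a toggle passes every second spike of $x$, counted from the last reset.

The gate $\mathbb 1(x_1+\dots+x_d>0)$ emits the constant signal $\mathbf 1$. Drives may therefore contain integer constants, and a single gate evaluates any inequality between integer affine combinations of signals.

The gate $\mathbb 1(y>0)$ *relays* a signal $y$ to the next layer, using one neuron and one weight. In a block of bounded depth, we may thus let neurons read from all earlier layers. The necessary relays add $O(1)$ neurons and weights per input and per neuron of the block.

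## 3. Universal Representation of Functions of Spike Trains

We write $\boldsymbol{\mathcal I}=(\mathcal I_1,\dots,\mathcal I_d)$ and apply intersections and time changes componentwise. The following classes are those of Hundrieser et al. (2025).

**Definition 3.1.** We call $F:\mathbb T^d\to\mathbb T$ *admissible* if, for all $\boldsymbol{\mathcal I}\in\mathbb T^d$, it satisfies

1. *input domination:* $F(\boldsymbol{\mathcal I})\subseteq\bigcup_i\mathcal I_i$;
2. *causality:* $F(\boldsymbol{\mathcal I})\cap[0,\tau]=F(\boldsymbol{\mathcal I}\cap[0,\tau])\cap[0,\tau]$ for all $\tau>0$;
3. *monotone scaling:* $F(\varphi(\boldsymbol{\mathcal I}))=\varphi(F(\boldsymbol{\mathcal I}))$ for all increasing bijections $\varphi$ of $(0,\infty)$.

### 3.1. Single-Input Universal Representation

**Definition 3.2** (Finite and periodic functions). Let $F:\mathbb T\to\mathbb T$ be admissible with $|F([m])|\le r$. We write $F\in\mathbb F_{\rm fin}(m,r)$ if $F(\mathbb N)=F([m])$. We write $F\in\mathbb F_{\rm per}(m,r)$ if $F(\mathbb N)=\{t+jm:\ t\in F([m]),\ j=0,1,\dots\}$.

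**Theorem 3.3** (Single-input universal representation). *For $m\in\mathbb N$, $r\in[m]$ and $h\in(0,\infty]$, there are an architecture $(L,\mathbf p)$ and $s\in\mathbb N$ with*
$$
L=O(1+\log m),\qquad \|\mathbf p\|_1=O(\log^2m+\sqrt r),\qquad s=O(\log^2 m+r)
$$
*such that $\mathbb F_{\rm fin}(m,r)\subseteq\mathrm{SNN}_h(L,\mathbf p,s)$. If $m$ is a power of two, then also $\mathbb F_{\rm per}(m,r)\subseteq\mathrm{SNN}_h(L,\mathbf p,s)$. For $m=1$, the periodic statement extends to $h=0$.*

The proof is in Section 5.2. Since $\log^2m=O(\sqrt m)$ and $r\le m$, this implies Theorem 3.3 of Hundrieser et al. (2025), where the period is a power of four.

### 3.2. Multiple-Input Universal Representation

**Definition 3.4** (Markovian memory). An admissible $F:\mathbb T^d\to\mathbb T$ belongs to $\mathbb F_{\rm mm}(d,m,r)$ if it has the following two properties.

1. Whenever $t\in\mathbb N$ and $\mathcal I_1,\dots,\mathcal I_d\subseteq\mathbb N$ satisfy $\bigcup_i\mathcal I_i\cap(0,t]=[t]$, we have $t\in F(\boldsymbol{\mathcal I})$ if and only if $t\in F(\boldsymbol{\mathcal I}\cap(t-m,t])$.
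2. At most $r$ tuples $\boldsymbol{\mathcal I}$ satisfy both $F(\boldsymbol{\mathcal I})\ne\emptyset$ and $\bigcup_i\mathcal I_i=[m']$ for some $m'\in[m]$.

**Theorem 3.5** (Multiple-input universal representation). *Let $d,m\in\mathbb N$ and $r\in[2^{md}]$. Let $h\in(0,\infty]$, or let $h=0$ and $m=1$. There are an architecture $(L,\mathbf p)$ and $s\in\mathbb N$ with*
$$
L=O(1+\log m),\qquad \|\mathbf p\|_1=O(dm+\sqrt{mr}),\qquad s=O(mr+dm\sqrt{mr})
$$
*such that $\mathbb F_{\rm mm}(d,m,r)\subseteq\mathrm{SNN}_h(L,\mathbf p,s)$.*

The proof is in Section 5.1. Since $\sqrt{mr}\le\min(m+r,\,mr)$, this implies Theorem 3.6 of Hundrieser et al. (2025). We add three comments.

1. As in the original construction, the weights are integers, and one choice works for all $h\in(0,\infty]$. Only the final look-up table depends on $F$.
2. After their Theorem 3.7, Hundrieser et al. anticipate that a more complicated construction could save neurons. They also note a lower bound of order $\sqrt{r/(dm)}$ for $d\ge2$ and $r<(2^d-1)^m$. Theorem 3.5 matches it up to a factor polynomial in $d$ and $m$. We neither use nor reprove their lower bounds.
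3. Our table needs larger weights, of magnitude $O(m)$ in Theorem 3.3 and $2^{O(dm)}$ in Theorem 3.5. The original constructions have weights of magnitude $O(dm)$. The original theorems, like ours, place no restriction on magnitudes.

## 4. Three Efficiently Representable Functions

The networks are built from the three blocks below, whose constructions are given in Appendix B. The first two may use the constant signal $\mathbf 1$ and may read from earlier layers, as explained in Section 2.3.

**Lemma 4.1** (`TABLE`). *Let $h\in[0,\infty]$, $n,N\in\mathbb N$ and $A\subseteq\{0,1\}^n$ with $|A|\le N$. Given signals $y_1,\dots,y_n$, three layers of gates compute $\mathbb 1\big((y_1,\dots,y_n)\in A\big)$ with $O(\sqrt N)$ neurons and $O(N+n\sqrt N)$ weights. The architecture depends only on $n$ and $N$.*

**Lemma 4.2** (`PARITY`). *Let $h\in(0,\infty]$. Given signals $x$ and $\rho$, let $\alpha,\beta,\gamma$ be emitted by the toggles with drives $x-2\rho$, $(\mathbf 1-x)-2\rho$ and $\mathbf 1-2\rho$. Then*
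$$
\mathrm{PAR}[x,\rho]=(1-\rho)\big(x\,(1-\alpha)+(1-x)\,|\beta-\gamma|\big). \tag{4.1}
$$
*Consequently, $\mathrm{PAR}[x,\rho]$ can be computed with $O(1)$ layers, neurons and weights.*

**Lemma 4.3** (`DIGITS`). *Let $h\in(0,\infty]$ and $d,k\in\mathbb N$. There is a feedforward SNN with $d$ inputs, $k+O(1)$ layers and $O(k(d+k))$ neurons and weights whose last layer emits $\mathbf 1$, the inputs $x_1,\dots,x_d$, and the binary digits $b_0(t),\dots,b_{k-1}(t)$ of $t\bmod 2^k$.*

## 5. Proofs for Main Results

We first restate the target in terms of steps. A *word* $\omega=\omega_1\cdots\omega_n$ is a non-empty sequence of letters from $\{0,1\}^d\setminus\{\mathbf 0\}$. It defines the trains $\mathcal I^\omega_i=\{t\in[n]:(\omega_t)_i=1\}$. We say that $F$ *accepts* $\omega$ if $n\in F(\boldsymbol{\mathcal I}^\omega)$. Write $\mathbf x=(x_1,\dots,x_d)$. The next lemma only unpacks the definitions, see Appendix A.

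**Lemma 5.1.** *Let $F$ be admissible.*

1. *We have $F(\boldsymbol{\mathcal I})=\{\tau_t: F\text{ accepts }\mathbf x(1)\cdots\mathbf x(t)\}$. For $d=1$, this reads $F(\mathcal I)=\{\tau_t:t\in F(\mathbb N)\}$.*
2. *If $F\in\mathbb F_{\rm mm}(d,m,r)$, then a word longer than $m$ is accepted exactly when its last $m$ letters form an accepted word. At most $r$ words of length at most $m$ are accepted.*

For $h>0$, both networks begin with the `DIGITS` block for
$$
k:=\lceil\log m\rceil+2,\qquad M:=2^k\in[4m,8m).
$$
The *phase* $\kappa(t):=t\bmod M=\sum_j2^jb_j(t)$ is then available in drives. The remainder of each network has bounded depth. Hence $L=O(1+\log m)$, and relays do not affect the stated orders.

### 5.1. Proof of the Multiple-Input Universal Representation Theorem

*Proof of Theorem 3.5.* Put $\mathbf x(t):=\mathbf 0$ for $t\le0$ and define the *window* $\omega(t):=(\mathbf x(t-m+1),\dots,\mathbf x(t))$. Let $W$ be the set of accepted words of length at most $m$, padded on the left with $\mathbf 0$ to length $m$. Genuine letters are non-zero, so Lemma 5.1 gives
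$$
|W|\le r,\qquad \tau_t\in F(\boldsymbol{\mathcal I})\iff\omega(t)\in W. \tag{5.1}
$$
Suppose first that $h>0$.

*Step 1: Staggered resets.* For $a=0,\dots,M-1$, define
$$
\rho_a(t):=\mathbb 1\big((t-a)\bmod M\ge m\big).
$$
This is the indicator that the phase lies in a cyclic interval. In terms of the gates $\theta_\ell:=\mathbb 1(\kappa\ge \ell)$, $0\le\ell\le M$, it equals $1-\theta_a+\theta_{a+m}$ if $a+m\le M$, and $\theta_{a+m-M}-\theta_a$ otherwise. Thus two layers of gates produce all the resets.

*Step 2: Encoding.* By Lemma 4.2, compute $y_{i,a}:=\mathrm{PAR}[x_i,\rho_a]$ for all $i$ and $a$. Write $j:=(t-a)\bmod M$. If $j\ge m$, then $\rho_a(t)=1$. If $j<m$, then $\rho_a$ vanishes at the steps in $[t-j,t]$, and it equals one at $t-j-1$ whenever that index is positive. Therefore
$$
y_{i,a}(t)=\begin{cases}\big(x_i(t-j)+\dots+x_i(t)\big)\bmod2,& j<m,\\ 0,& j\ge m.\end{cases}
$$
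As $a$ runs through all residues, so does $j$. For a given phase, the bits $y_{i,a}(t)$ thus list the $m$ suffix sums modulo two of each input in the window, in known positions. Consecutive differences of these sums recover the window. Hence the $n:=k+dM$ digits and parities form a vector $E(\kappa(t),\omega(t))$, for a fixed injective map
$$
E:\{0,\dots,M-1\}\times(\{0,1\}^d)^m\to\{0,1\}^n .
$$

*Step 3: Look-up.* Apply Lemma 4.1 to this vector, with $A:=E(\{0,\dots,M-1\}\times W)$ and $N:=Mr$. By injectivity and (5.1), the output is $F(\boldsymbol{\mathcal I})$.

The `DIGITS` block and Steps 1 and 2 use $O(dm)$ neurons and $O(dm+km)$ weights, because $k^2=O(m)$. Step 3 uses $O(\sqrt{mr})$ neurons and $O(mr+dm\sqrt{mr})$ weights. Since $km=O(m^{3/2})$, the claimed bounds follow.

If $h=0$ and $m=1$, the window is $\mathbf x(t)$. We form the signal $\mathbf 1$ and apply Lemma 4.1 directly to the inputs, with $A=W$ and $N=r$. This takes $O(d+\sqrt r)$ neurons and $O(r+d\sqrt r)$ weights. ∎

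### 5.2. Proof of the Single-Input Universal Representation Theorem

*Proof of Theorem 3.3.* Let $h>0$. By Lemma 5.1, the output has to fire exactly at the steps $t\in F(\mathbb N)$.

*Step 1: Encoding.* Compute the gate $\rho:=\mathbb 1(\kappa\ge M-1)$ and the parity $y:=\mathrm{PAR}[\mathbf 1,\rho]$. The first reset occurs at step $M-1$, and all resets occur at odd steps. Hence
$$
y(t)=\begin{cases}b_0(t),&t<M-1,\\ 1-b_0(t),&t\ge M-1.\end{cases}
$$
So the vector $(b_0,\dots,b_{k-1},y)(t)$ and the pair $\big(\kappa(t),\mathbb 1(t\ge M-1)\big)$ determine each other.

*Step 2: Look-up.* This pair decides whether $t\in F(\mathbb N)$, and few of its values lead to a spike:

- If $F\in\mathbb F_{\rm fin}(m,r)$, then $F(\mathbb N)\subseteq[m]$ and $m<M-1$. Thus $t\in F(\mathbb N)$ exactly when $t<M-1$ and $\kappa(t)\in F(\mathbb N)$. At most $r$ values qualify.
- If $F\in\mathbb F_{\rm per}(m,r)$ and $m$ is a power of two, then $M=4m$. Thus $F(\mathbb N)$ consists of the positive integers in at most $4r$ residue classes modulo $M$. At most $8r$ values qualify.

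In either case, Lemma 4.1 with $n=k+1$ and $N=8r$ produces the output. The network has $O(k^2+\sqrt r)$ neurons and $O(k^2+r+k\sqrt r)=O(k^2+r)$ weights.

Finally, a function in $\mathbb F_{\rm per}(1,1)$ is either $\mathcal I\mapsto\mathcal I$ or $\mathcal I\mapsto\emptyset$. One gate with weight $2$ or $0$ represents it, also for $h=0$. ∎

## Appendix A. Proofs on Properties of Neurons and Spike Train Functions

*Proof of Lemma 2.2.* Let $\tau_0:=0$, and let $Q(t):=P(\tau_t)\,\mathbb 1(P(\tau_t)\le1)\in[0,1]$ be the potential retained after step $t$. A neuron with drive $v$ satisfies
$$
P(\tau_t)=\big(\lambda_tQ(t-1)+v(t)\big)_+,\qquad \lambda_t:=e^{-(\tau_t-\tau_{t-1})/h}.
$$
This is (2.1) if $\tau_t^-=\tau_{t-1}$. Otherwise the neuron receives no spike at $\tau_{t-1}$ and $\tau_t^-=\tau_{t-1}^-$, so the identity follows by multiplying the two decay factors.

For a gate, $(2u)_+$ is either $0$ or at least $2$. By induction $Q\equiv0$, and the neuron fires exactly when $u>0$.

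For a toggle, $0<\lambda_t\le1$. We show by induction that $Q(t)>0$ if and only if $\mathrm{PAR}[x,\rho](t)=1$. Both quantities start from zero, and there are three cases.

- If $\rho(t)=1$, the drive is at most $-1$. The neuron is silent and $Q(t)=0$.
- If $\rho(t)=x(t)=0$, the neuron is silent and $Q(t)=\lambda_tQ(t-1)$.
- If $\rho(t)=0$ and $x(t)=1$, the potential is $1+\lambda_tQ(t-1)$. If $Q(t-1)>0$, the neuron fires and $Q(t)=0$. Otherwise it is silent and $Q(t)=1$.

These are the update rules of the running parity. The neuron fires exactly in the third case when the new parity is zero. ∎

*Proof of Lemma 5.1.* By input domination, only the times $\tau_t$ can lie in $F(\boldsymbol{\mathcal I})$. By causality, we may delete all spikes after $\tau_t$ when deciding whether $\tau_t$ does. A piecewise linear increasing bijection with $\varphi(\tau_{t'})=t'$ for $t'\le t$ maps the remaining input to $\boldsymbol{\mathcal I}^\omega$, where $\omega=\mathbf x(1)\cdots\mathbf x(t)$. Monotone scaling now gives the formula in (1). For $d=1$ there is only one word of length $t$, and the formula for $\mathcal I=\mathbb N$ shows that it is accepted exactly when $t\in F(\mathbb N)$.

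For (2), let $\omega$ have length $n>m$. Apply the first property in Definition 3.4 to $\boldsymbol{\mathcal I}^\omega$ at time $n$, and then rescale time so that $n-m+j\mapsto j$ for $j\in[m]$. This proves the first claim. Distinct accepted words of length at most $m$ give distinct tuples counted in the second property, which proves the other. ∎

## Appendix B. Explicit Constructions for Efficiently Representable Functions

*Proof of Lemma 4.1.* Identify $(y_1,\dots,y_n)$ with the integer $z=\sum_\ell2^{\ell-1}y_\ell<2^n$, and $A$ with a set of such integers. Let $K:=\lceil\sqrt N\rceil$. Write the elements of $A$ in increasing order, row by row, into a $K\times K$ array $(e_{ij})$, and fill the remaining places with $2^n$.

The first layer consists of the gates $g_i:=\mathbb 1(z\ge e_{i1})$ for $2\le i\le K$. Let $i^*$ be the largest $i$ with $g_i=1$, or $i^*=1$ if there is none. Only row $i^*$ can contain $z$. Moreover, $g_i=1$ exactly for $i\le i^*$, so the following sum telescopes:
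$$
v_j:=e_{1j}+\sum_{i=2}^K(e_{ij}-e_{i-1,j})\,g_i=e_{i^*j},\qquad j\in[K].
$$
Thus $z\in A$ if and only if $z=v_j$ for some $j$, that is, if and only if
$$
\sum_{j=1}^K\big(\mathbb 1(z\ge v_j)-\mathbb 1(z>v_j)\big)>0 .
$$
The $2K$ indicators in this sum form the second layer, and the displayed inequality is the output gate. In total there are $3K$ gates, each with $O(n+K)$ incoming weights. ∎

*Proof of Lemma 4.2.* Fix a step. If $\rho=1$, both sides of (4.1) vanish. If $\rho=0$ and $x=1$, Lemma 2.2 gives $\alpha=1-\mathrm{PAR}[x,\rho]$. If $\rho=x=0$, it gives $\beta=1-\mathrm{PAR}[\mathbf 1-x,\rho]$ and $\gamma=1-\mathrm{PAR}[\mathbf 1,\rho]$. Since spikes are steps minus gaps,
$$
\mathrm{PAR}[x,\rho]\equiv\mathrm{PAR}[\mathbf 1,\rho]-\mathrm{PAR}[\mathbf 1-x,\rho]\equiv\beta-\gamma\pmod 2 .
$$
This proves (4.1). Its right-hand side is a fixed Boolean function of five signals, so Lemma 4.1 evaluates it at constant cost. ∎

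*Proof of Lemma 4.3.* Let $c_0:=\mathbf 1$, and for $0\le j<k-1$ let $c_{j+1}$ be emitted by the toggle with drive $c_j$. Each toggle passes every second spike, so $c_j(t)=\mathbb 1(2^j\text{ divides }t)$. Hence
$$
\mathrm{PAR}[c_j,0](t)=\lfloor t/2^j\rfloor\bmod2=b_j(t).
$$
The signal $c_j$ appears in layer $j+1$. Relaying all $c_j$ and all inputs up to layer $k$ takes $O(k(d+k))$ neurons and weights. We finish with $k$ parallel copies of Lemma 4.2, relaying $\mathbf 1,x_1,\dots,x_d$ alongside. ∎
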